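\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\median}{median}
\DeclareMathOperator{\sign}{sign}

\title{Fair Representation with an Inherited Status Quo\\ and a Linear Banzhaf Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-tier median voter model of Kurz, Maaser and Napel, locally correlated voters are represented fairly if the Shapley value of their delegates is proportional to population. For supermajority rules, that result has the assembly start from an extreme status quo. We let each session inherit the policy of the preceding one, and show that the \emph{Banzhaf index} then takes the Shapley value's place in large assemblies. Let delegates be myopic, and let their ideal points be independent across constituencies and sessions, with a common median and comparable Lipschitz densities. For every weighted game with $m$ delegates, quota $q>1/2$ and largest relative weight $\Delta$, long-run influence is within $O(\Delta^2m\ln m/(2q-1)^2)$ in $\ell_1$ of the density-weighted Banzhaf index. For a fixed supermajority, symmetric shocks and many large constituencies of comparable size, weights are asymptotically fair \emph{if and only if} their Banzhaf index is asymptotically proportional to population (correlated voters) or to its square root (independent voters). The second case is Penrose's rule, obtained for an interval of alternatives. We construct such weights explicitly.
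\end{abstract}

\noindent{\small\textbf{Keywords:} Banzhaf index; Shapley value; two-tier voting; supermajority; endogenous status quo; equal representation\\
\textbf{JEL codes:} C71; D02; D70; H77}

\section{Introduction}

Penrose (1946) and Shapley and Shubik (1954) left the designers of councils with two measures of voting power and no agreed way of choosing between them. The choice matters most under supermajority rules. An elected member of the UN Security Council holds 0.19\% of the power according to the \emph{Shapley value}, and 1.65\% according to the index of Penrose and Banzhaf (1965), henceforth the \emph{Banzhaf index}. With a quota above one half, the disagreement can persist as the assembly grows (Lindner and Owen 2007).

Kurz, Maaser and Napel (2018) gave a reason to prefer the Shapley value. Their voters have single-peaked preferences over an interval, and each delegate speaks for the median voter of a constituency. A voter has influence when the assembly adopts her ideal point. If opinions are correlated within large constituencies, then influence is equalized by a \emph{linear Shapley rule}: the Shapley value should be proportional to population. The Banzhaf index and Penrose's square root rule appear to belong to binary decisions only.

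A supermajority rule, however, leaves a whole interval of policies undefeated, so the outcome depends on the status quo. Kurz, Maaser and Napel place the status quo at an extreme of the policy space, and they acknowledge that their notion of a decisive delegate is weaker in this case. A standing body faces an extreme status quo at most once per issue. After that, its status quo is its own last decision.

We here repeat their model session after session and let the policy be inherited. Influence remains the probability that the policy in force is one's ideal point. Nothing changes under simple majority without ties. Under supermajority rule we obtain the following.

\begin{enumerate}
\item Suppose the delegates' ideal points are independent across constituencies and sessions, with a common median and comparable Lipschitz densities. Then long-run influence is approximately proportional to the Banzhaf index times the density at the median (Theorem~\ref{thm:main}). The error bound holds for all weighted games. At a fixed quota it vanishes if the largest of the $m$ relative weights is $o(1/\sqrt{m\ln m})$. This condition is best possible up to the logarithm.

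\item Suppose also that population ratios are bounded and the quota is fixed. Then a condition on the Banzhaf index is \emph{necessary and sufficient} for asymptotic fairness, with no assumption on the weights (Theorem~\ref{thm:iff}). For large constituencies and symmetric shocks, it is a \emph{linear Banzhaf rule} if voters are locally correlated and \emph{Penrose's square root rule} if they are independent (Corollary~\ref{cor:rules}). Weights that satisfy it exist at every quota between one half and one (Proposition~\ref{prop:weights}).
\end{enumerate}

The difference is substantial. We give an example in which weights obeying the linear Shapley rule leave half of the citizens with four times the influence of the other half. A version of the first result, stated for small permanent shifts of opinion, also survives serially correlated preferences and a broad class of agenda procedures (Proposition~\ref{prop:robust}).

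The intuition is as follows. An inherited policy is pushed towards the centre until moves to the left and to the right are about equally rare. At such a policy every delegate is nearly equally likely to want a move in either direction. Penrose's coin tosses are thus produced by the voting rule itself.

Section~\ref{sec:lit} reviews related work. Sections~\ref{sec:model} and~\ref{sec:problem} set up the model and the design problem. The main results are in Section~\ref{sec:main}, their implementation and limits in Section~\ref{sec:disc}. Section~\ref{sec:concl} concludes.

\section{Related Literature}\label{sec:lit}

Fair representation in the two-tier median voter model was studied by simulation in Maaser and Napel (2007). Kurz, Maaser and Napel (2017) proved that pivot probabilities are asymptotically proportional to weight times density, given simple majority and finitely many types of delegates. Kurz, Maaser and Napel (2018) allowed any quota and obtained the Shapley value as constituency shocks come to dominate. We take our one-session model and fairness criterion from these papers. The view of power as sensitivity of the outcome is that of Napel and Widgr\'en (2004).

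Known probabilistic foundations of the Banzhaf index build the symmetry between `yes' and `no' into their assumptions. This applies to Straffin (1977). It also applies to the spatial model in which Felsenthal and Machover (2001), replying to Steunenberg, Schmidtchen and Koboldt (1999), recover the index from random proposals and an exogenous random status quo. Owen (1972, 1975) expressed the Shapley value as the average gradient of a game's multilinear extension along the diagonal, and the Banzhaf value as the gradient at the centre. We use his representation throughout.

A second strand concerns policy persistence. The gridlock interval is central to Krehbiel (1998), and Baron (1996) and Dziuda and Loeper (2016) study forward-looking legislators with an endogenous status quo. We know of no earlier work that derives a power index or fair weights from the stationary policy in such a setting.

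A third strand compares power with weight. The Shapley value approaches the relative weights when these are small (Neyman 1982). The Banzhaf index does so under simple majority and further conditions (Lindner and Machover 2004), but not in general (Lindner and Owen 2007; Kurz 2018). It is sensitive to the arithmetic of the weights, so our main proof cannot rest on a local limit theorem. It uses Cram\'er's exponential tilting, in the spirit of conditional limit theorems such as Csisz\'ar's (1984), together with the Efron--Stein inequality.

\section{Two-Tier Median Voter Model with an Inherited Status Quo}\label{sec:model}

There are $m\ge3$ constituencies $\mathcal C_1,\dots,\mathcal C_m$ of odd sizes $n_1,\dots,n_m$. In each \emph{session} $\tau\in\mathbb Z$, voter $l\in\mathcal C_i$ has single-peaked preferences with ideal point
\begin{equation}\label{eq:voters}
\nu^l=t\mu_i+\epsilon^l .
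\end{equation}
The constituency shocks $\mu_i$ have density $h$. The individual shocks $\epsilon^l$ have density $g$ and distribution function $G$. All shocks are independent and are drawn afresh in every session. Voters are independent if $t=0$ and locally correlated if $t>0$. Delegate $i$ has the ideal point $\lambda_i=\median\{\nu^l\colon l\in\mathcal C_i\}$, with distribution function $F_i$ and density $f_i$. Delegates are myopic: they care about the policy of the current session.

The weights $w_1,\dots,w_m\ge0$ have sum $\bar w>0$. A coalition wins if its weight exceeds $q\bar w$, where $q\in[1/2,1)$. Put
\[
R=\min\{x\colon \{i\colon\lambda_i\le x\}\text{ wins}\},\qquad
L=\max\{x\colon \{i\colon\lambda_i\ge x\}\text{ wins}\}.
\]
Any two winning coalitions intersect, so $L\le R$. The interval $[L,R]$ is the \emph{core} of the session. The assembly moves to the point of the core that is nearest to the status quo:
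\begin{equation}\label{eq:dyn}
x_\tau=\median\{L_\tau,\,x_{\tau-1},\,R_\tau\}.
\end{equation}
Replacing $x_{\tau-1}$ by $+\infty$ gives the outcome $R_\tau$ of Kurz, Maaser and Napel (2018).

Rule \eqref{eq:dyn} is a generalized median (Moulin 1980). It is the only rule that depends just on ideal points and the status quo, selects from the core, and makes only changes which a winning coalition strictly prefers whatever the single-peaked preferences are. Indeed, no change from a status quo in $[L,R]$ has such support. From a status quo above $R$, the move to $R$ has it. A move to $y<R$ may be opposed by all delegates with $\lambda_i\ge R$, and the others do not win. A status quo below $L$ is treated symmetrically.

Write $d_i=f_i(0)$. We call the distributions \emph{$K$-regular} if, for a suitable common unit on the policy axis,
\begin{equation}\label{eq:reg}
F_i(0)=\tfrac12,\qquad 1\le d_i\le K,\qquad |f_i(x)-d_i|\le K|x|\qquad\text{for all $i$ and $x$.}
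\end{equation}
This holds in model \eqref{eq:voters} uniformly in the degree of correlation. Below, $\asymp$ means equality up to bounded positive factors.

\begin{lemma}\label{lem:reg}
Let $g$ and $h$ be Lipschitz, symmetric about $0$ and positive at $0$, and let $n_i/n_j\le K_0$ for all $i,j$. Then the distributions are $K$-regular for every $t\ge0$, with $K$ depending only on $g$, $h$ and $K_0$.
\end{lemma}

\begin{proof}
Symmetry gives $F_i(0)=1/2$, and Lipschitz densities are bounded. The median of $n=2k+1$ individual shocks has density
\[
g_n=c_n\big(1-(2G-1)^2\big)^kg,\qquad c_n=n\tbinom{2k}{k}4^{-k}\sim\sqrt{2n/\pi}.
\]
Hence $\sup g_n\asymp g_n(0)\asymp\sqrt n$, and $g_n$ has Lipschitz constant $O(n)$. This settles $t=0$. For $t>0$ the density of $t\mu_i$ has the same properties with $1/t$ in place of $\sqrt n$. Let $D_i$ and $D_i'$ be the smaller and the larger of $\sqrt{n_i}$ and $1/t$. The convolution $f_i$ is $O(D_i)$ and has Lipschitz constant $O(D_i^2)$. Both of its factors are at least half their central value on an interval of length $\asymp1/D_i'$ around $0$, so $d_i\asymp D_i$. Finally $D_i/D_j\le\sqrt{K_0}$, and a change of unit gives \eqref{eq:reg}.
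\end{proof}

\section{The Problem of Fair Representation}\label{sec:problem}

Assume from now on that the distributions are $K$-regular. Let $V(\mathbf u)$ be the probability that a random coalition wins if it contains each $i$ independently with probability $u_i$. This is the multilinear extension of the game. Its derivative $V_i=\partial V/\partial u_i$ is the probability that the members other than $i$ form a \emph{swing} for $i$, that is, lose alone and win with $i$. With $\mathbf F=(F_1,\dots,F_m)$, define
\[
a(x)=\Pr(R\le x)=V(\mathbf F(x)),\qquad b(x)=\Pr(L>x)=V(\mathbf 1-\mathbf F(x)).
\]
Then $a(0)=b(0)=\alpha$, the proportion of coalitions that win. By monotonicity, $a+b\ge\alpha>0$ everywhere.

The event $R_{\tau-1}\le0<L_\tau$ has probability $\alpha^2$, and it forces $x_\tau=L_\tau$ whatever happened earlier. Almost surely it occurs infinitely often in the past. So \eqref{eq:dyn} defines a unique stationary process, which is eventually reached from any initial policy. The policy $x_0$ is almost surely a present or past ideal point of exactly one voter. A small permanent shift of her ideal points moves $x_0$ one for one.

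Let $p^l$ be the probability that this voter is $l$. Let $\rho_i$ be the probability that she belongs to $\mathcal C_i$, which we call delegate $i$'s \emph{long-run influence}. The identity of a constituency's median voter is uniformly distributed and independent of the delegates' ideal points. Hence $p^l=\rho_i/n_i$ for $l\in\mathcal C_i$. A sequence of assemblies is \emph{asymptotically fair} if $\max_{l,k}p^l/p^k\to1$.

\begin{proposition}\label{prop:formula}
The stationary policy has distribution function $\Psi=a/(a+b)$, and
\begin{equation}\label{eq:rho}
\rho_i=\int f_i(x)\,\frac{V_i(\mathbf F(x))\,b(x)+V_i(\mathbf 1-\mathbf F(x))\,a(x)}{(a(x)+b(x))^2}\,dx .
\end{equation}
The $m$ integrands add up to the density of $\Psi$.
\end{proposition}

\begin{proof}
We have $x_\tau\le x$ if and only if either $R_\tau\le x$, or both $L_\tau\le x<R_\tau$ and $x_{\tau-1}\le x$. Thus $\Psi=a+(1-a-b)\Psi$.

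The policy moves left to $\lambda_i=x$ when the other delegates to the left of $x$ form a swing for $i$ and the status quo exceeds $x$. This event has density $f_iV_i(\mathbf F)(1-\Psi)$. A move right to $\lambda_i=x$ likewise has density $f_iV_i(\mathbf 1-\mathbf F)\Psi$. The new policy survives $k$ further sessions with probability $(1-a-b)^k$. Summing over the date $-k\le0$ of the last move shows that the integrand in \eqref{eq:rho} is the density of the event that $x_0=x$ and $x_0$ was set by $i$.
\end{proof}

If the complement of every losing coalition wins, then $a+b=1$ and $V_i(\mathbf 1-\mathbf F)=V_i(\mathbf F)$. Formula \eqref{eq:rho} then reduces to the one-session pivot probability $\int f_iV_i(\mathbf F)$, which is the Shapley value when the $F_i$ coincide. So long-run influence agrees with the measure of Kurz, Maaser and Napel whenever the status quo is irrelevant.

\section{Fair Representation under Supermajority Rule}\label{sec:main}

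Let $\gamma_i$ be the number of swings for $i$ divided by the number of winning coalitions. This is Coleman's (1971) power to prevent action. Put
\[
\Gamma=\sum_j\gamma_j,\qquad \Lambda=\sum_jd_j\gamma_j,\qquad
\beta_i=\frac{\gamma_i}{\Gamma},\qquad \hat\beta_i=\frac{d_i\gamma_i}{\Lambda}.
\]
Thus $\beta$ is the normalized Banzhaf index and $\hat\beta$ is its density-weighted version. They coincide if the $F_i$ do. Let $\Delta=\max_iw_i/\bar w$.

\begin{theorem}\label{thm:main}
For each $K$ there are $c,C>0$ such that the following holds for all $K$-regular distributions, all weights and all $q\in[1/2,1)$. With $\delta=m\ln m/\Gamma^2$,
\[
\|\rho-\hat\beta\|_1\le C\delta .
\]
If $\delta\le c$, then moreover
\begin{equation}\label{eq:each}
|\rho_i-\hat\beta_i|\le C\big(\delta\hat\beta_i+m^{-17}\big)\qquad\text{for every $i$.}
\end{equation}
If $q>1/2$, then $\delta\le\Delta^2m\ln m/(2q-1)^2$.
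\end{theorem}

For a fixed supermajority and weights that are at most a constant times their average, the error is thus $O(\ln m/m)$.

\begin{proof}
We show that the stationary policy stays within about $1/\Gamma$ of the median, and that the delegates' shares in \eqref{eq:rho} barely vary on this scale.

Identify a coalition with $\sigma\in\{-1,1\}^m$, where $\sigma_i=1$ for members. It wins if and only if
\[
Z=\sum_jw_j\sigma_j-(2q-1)\bar w>0.
\]
Let $P$ be the uniform distribution on winning coalitions. Let $B_i$ be the set of winning coalitions that contain $i$ and lose without $i$. Outside $B_i$, winning coalitions with and without $i$ pair off. Hence $\gamma_i=P(B_i)=\E_P\sigma_i$, and $\E_PZ>0$ yields
\begin{equation}\label{eq:gamma}
\max_i\gamma_i>2q-1,\qquad \Gamma>(2q-1)/\Delta .
\end{equation}
This proves the last assertion. For the others we first compare $P$ with a product measure.

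\begin{lemma}\label{lem:dom}
There is $\theta\ge0$ such that the product measure $Q$ with means $\xi_j=\tanh(\theta w_j)$ satisfies $Q(Z>0)=1/2$ and $P\le4mQ$.
\end{lemma}

\noindent To prove the lemma, note that $Q(Z>0)$ is continuous in $\theta$, equals $\alpha\le1/2$ at $\theta=0$, and tends to $1$. Fix $\theta$ at which it equals $1/2$. Since $Q(\sigma)$ is proportional to $e^{\theta Z}$,
\[
P(\sigma)=Q(\sigma)\,\frac{e^{-\theta Z}\mathbf 1\{Z>0\}}{\E_Q[e^{-\theta Z};\,Z>0]} .
\]
The numerator of the fraction is at most $1$. The Efron--Stein (1981) inequality bounds the variance of a function of independent variables by the sum of its expected conditional variances in the single coordinates. Apply it to $\mathbf 1\{Z>0\}$, and use that $0<Z\le2w_i$ on $B_i$:
\[
\frac14\le\sum_iQ(\sigma_i=-1)\,Q(B_i)\le\sum_ie^{-2\theta w_i}Q(B_i)\le m\,\E_Q[e^{-\theta Z};\,Z>0].
\]
This proves Lemma~\ref{lem:dom}.

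For $z\in\mathbb R^m$, let $P_z$ be the probability measure proportional to $e^{z\cdot\sigma}P(\sigma)$.

\begin{lemma}\label{lem:tilt}
Let $\|z\|_2\le\sqrt{\ln m}$ and $\eta=6\|z\|_2\sqrt{\ln m}$. Then, with absolute implied constants,
\begin{gather}
|z\cdot(\gamma-\xi)|\le\eta,\qquad \big|\ln\E_Pe^{z\cdot\sigma}-z\cdot\gamma\big|\le2\eta+1,\label{eq:t0}\\
P_z(B_i)-P_{-z}(B_i)=O\big(e^{2\eta}(\eta\gamma_i+m^{-17})\big),\label{eq:t1}\\
P_z(B_i)+P_{-z}(B_i)=2\gamma_i+O\big(e^{2\eta}(\eta^2\gamma_i+m^{-17})\big).\label{eq:t2}
\end{gather}
\end{lemma}

\noindent To prove this, assume $z\neq0$. Put $T=z\cdot(\sigma-\xi)$ and $s=\eta/\|z\|_2^2\ge1$, so that $s\eta=36\ln m$. Hoeffding's (1963) lemma gives $\E_Qe^{\pm sT}\le e^{s^2\|z\|_2^2/2}=m^{18}$. So $\E_Pe^{\pm sT}\le4m^{19}$ by Lemma~\ref{lem:dom}. The inequalities of Jensen and Markov now give
\[
|\E_PT|\le\eta,\qquad \E_P\big[e^{|T|};\,|T|>\eta\big]\le8m^{19}e^{-(s-1)\eta}=8e^{\eta}m^{-17}.
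\]
Consequently $e^{-\eta}\le\E_Pe^{\pm T}\le2e^\eta$, and \eqref{eq:t0} follows.

For $|r|\le1$ let $\varphi(r)=P_{rz}(B_i\mid|T|\le\eta)$. By the bounds just obtained,
\[
|\varphi(r)-P_{rz}(B_i)|\le P_{rz}(|T|>\eta)\le8e^{2\eta}m^{-17}.
\]
Taking moments under the conditional measure, we have
\[
\varphi'=\E[\mathbf 1_{B_i}(T-\E T)],\qquad
\varphi''=\E\big[\mathbf 1_{B_i}\big((T-\E T)^2-\operatorname{Var}T\big)\big].
\]
So $|\varphi'|\le2\eta\varphi$ and $|\varphi''|\le4\eta^2\varphi$. Also $\varphi(r)\le e^{2\eta}\varphi(0)\le2e^{2\eta}\gamma_i$. Taylor's theorem yields \eqref{eq:t1} and \eqref{eq:t2}, which proves Lemma~\ref{lem:tilt}.

\medskip\noindent\emph{Estimates near the median.} In the rest of the proof, constants depend only on $K$. For $|x|$ below a small constant, $y_j=2F_j(x)-1$ satisfies $|y_j|\le1/2$, and
\[
z_j=\artanh y_j=2d_jx+O(x^2),\qquad\text{so that}\qquad \eta=O\big(|x|\sqrt{m\ln m}\big).
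\]
The delegates to the left of $x$ form the coalition $\sigma$ with probability $2^{-m}e^{z\cdot\sigma}/\prod_j\cosh z_j$. For those to the right, replace $z$ by $-z$. Hence
\begin{equation}\label{eq:ab}
a(x)=\frac{\alpha\,\E_Pe^{z\cdot\sigma}}{\prod_j\cosh z_j},\qquad
b(x)=\frac{\alpha\,\E_Pe^{-z\cdot\sigma}}{\prod_j\cosh z_j}.
\end{equation}
In the same way, $F_iV_i(\mathbf F)=aP_z(B_i)$ and $(1-F_i)V_i(\mathbf 1-\mathbf F)=bP_{-z}(B_i)$. The integrand in \eqref{eq:rho} therefore equals $f_iS_i\Psi(1-\Psi)$, where
\[
S_i=\frac{2}{1-y_i^2}\Big(P_z(B_i)+P_{-z}(B_i)-y_i\big(P_z(B_i)-P_{-z}(B_i)\big)\Big).
\]
Note that $|y_i|\le\eta$. Whenever $\|z\|_2\le\sqrt{\ln m}$, Lemma~\ref{lem:tilt} thus gives
\begin{equation}\label{eq:local}
S_i=4\gamma_i+O\big(e^{2\eta}(\eta^2\gamma_i+m^{-17})\big),\qquad
\big|\ln(a/b)-2z\cdot\gamma\big|\le4\eta+2 .
\end{equation}

\noindent\emph{Integration.} Let $\delta\le c$ with $c$ small, and put $\bar x=10\ln m/\Gamma=10\sqrt{\delta\ln m/m}$. For $|x|\le\bar x$ we have $\|z\|_2=O(\sqrt{\delta\ln m})$, so \eqref{eq:local} applies. On this range $\sign(x)z_j\ge\frac32|x|$, and $\eta=O(\sqrt\delta\,\Gamma|x|)$ is at most $\Gamma|x|/4$. It follows that $\sign(x)\ln(a/b)\ge2\Gamma|x|-2$. Therefore
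\[
\Psi(1-\Psi)\le e^{2-2\Gamma|x|}\quad\text{for }|x|\le\bar x,\qquad
\Psi(-\bar x)+1-\Psi(\bar x)\le2e^2m^{-20}.
\]
By Proposition~\ref{prop:formula}, the second bound also limits the contribution of $|x|>\bar x$ to \eqref{eq:rho}. For $|x|\le\bar x$, \eqref{eq:reg} and \eqref{eq:local} give
\[
f_iS_i=4d_i\gamma_i+O\Big(e^{\Gamma|x|}\big(\gamma_i|x|+\gamma_i\delta\Gamma^2x^2+m^{-17}\big)\Big).
\]
Let $J=4\int_{-\bar x}^{\bar x}\Psi(1-\Psi)\,dx$, which does not depend on $i$. Since $\Gamma\ge1$, integration yields
\[
\rho_i=Jd_i\gamma_i+O\big(\gamma_i\Gamma^{-2}+\gamma_i\delta\Gamma^{-1}+m^{-17}\big)
=J\Lambda\hat\beta_i+O\big(\delta\hat\beta_i+m^{-17}\big).
\]
The last step uses $\gamma_i/\Gamma\le K\hat\beta_i$ and $1/m\le1/\Gamma\le\delta$. Summing over $i$ shows $J\Lambda=1+O(\delta)$, and \eqref{eq:each} follows. Summing \eqref{eq:each} gives the $\ell_1$ bound for $\delta\le c$. For $\delta>c$ that bound is trivial.
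\end{proof}

Theorem~\ref{thm:main} says nothing when $\Gamma$ is small. One might therefore hope to achieve fairness by very unequal weights that escape it. This is impossible. For sequences of vectors, write $A_i\simeq B_i$ if $\max_{i,j}(A_i/B_i)/(A_j/B_j)\to1$.

\begin{theorem}\label{thm:iff}
Fix $q\in(1/2,1)$ and $K$. Consider assemblies with $m\to\infty$, $K$-regular distributions, $n_i/n_j\le K$ for all $i,j$, and arbitrary weights. They are asymptotically fair if and only if $\beta_i\simeq n_i/d_i$.
\end{theorem}

\begin{proof}
Constants may now depend on $q$ too. We claim that either condition implies $\Gamma\asymp m$. By \eqref{eq:gamma}, some delegate $i$ has $\gamma_i>2q-1$. If $\beta_j\simeq n_j/d_j$, then all $\gamma_j$ have the same order, and the claim follows.

Suppose instead that the assemblies are asymptotically fair. Consider $|x|\le c'/(\Gamma+\sqrt{m\ln m})$ for a small constant $c'$. There $\eta=O(c')$ and $z\cdot\gamma=O(1)$. Estimate \eqref{eq:local} did not require $\delta$ to be small. For large $m$ it shows that $S_i\ge2\gamma_i$ and that $\Psi(1-\Psi)$ is bounded away from zero. Also $f_i\ge1/2$. Hence $\rho_i\ge c''/(\Gamma+\sqrt{m\ln m})$ with $c''>0$. Fairness requires $\rho_i=O(1/m)$, and the claim follows again.

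In both cases $\delta=O(\ln m/m)$, and one of the vectors $\rho$ and $\hat\beta$ has all its entries of order $1/m$. By \eqref{eq:each}, $\rho_j/\hat\beta_j=1+O(\ln m/m)$ uniformly in $j$. Thus $\rho_j\simeq n_j$ if and only if $d_j\beta_j\simeq n_j$.
\end{proof}

Return to model \eqref{eq:voters} in its original units. If $t=0$, then $d_i\sim g(0)\sqrt{2n_i/\pi}$ as $n_i\to\infty$. If $t>0$, the median of the individual shocks tends to zero in probability, so $d_i\to h(0)/t$. Together with Lemma~\ref{lem:reg}, this gives:

\begin{corollary}[Linear Banzhaf rule and Penrose's rule]\label{cor:rules}
Fix $q\in(1/2,1)$, $t\ge0$, and densities $g,h$ as in Lemma~\ref{lem:reg}. Let $m\to\infty$ and $\min_in_i\to\infty$ with bounded population ratios. Then weights are asymptotically fair if and only if
\[
\beta_i\simeq n_i\quad\text{in case }t>0,\qquad\qquad
\beta_i\simeq\sqrt{n_i}\quad\text{in case }t=0 .
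\]
\end{corollary}

\section{Discussion}\label{sec:disc}

\paragraph{The inverse problem.}
It remains to find weights with the required Banzhaf index. Nozick's (1968) example of one small constituency among many equal ones shows that some care is needed: identical weights for identical constituencies can rule out fairness. Rounding the weights in alternating directions removes this obstacle.

Let $\kappa_i=(n_i/d_i)/\max_j(n_j/d_j)$. Choose $\zeta\in[2q-1,1)$ such that the numbers $u_i=\artanh(\zeta\kappa_i)$ satisfy
\begin{equation}\label{eq:zeta}
\sum_iu_i\big(\tanh u_i-(2q-1)\big)=0 .
\end{equation}
This is possible because the sum is nonpositive at $\zeta=2q-1$ and tends to infinity as $\zeta\uparrow1$.

\begin{proposition}\label{prop:weights}
Fix $q\in(1/2,1)$ and $K$. Let the distributions be $K$-regular, let $n_i/n_j\le K$ for all $i,j$, and let $m$ be large. There are $A\asymp\sqrt{m/\ln m}$ and integer weights with $|w_i-A\artanh(\zeta\kappa_i)|\le1$ such that
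\[
\max_{l,k}p^l/p^k=1+O\big(\sqrt{\ln m/m}\big).
\]
\end{proposition}

\begin{proof}
Put $A=c_0\sqrt{m/\ln m}$ with $c_0$ small. All $u_i$ are at least $(2q-1)/K^2$. By \eqref{eq:zeta},
\[
2(1-q)\sum_iu_i=\sum_iu_i(1-\tanh u_i)\le m.
\]
So at least $m/2$ delegates have $u_i\le\bar u=1/(1-q)$. Call them \emph{light}. Within each group of light delegates with the same $\lfloor Au_i\rfloor$, assign the weights $\lfloor Au_i\rfloor$ and $\lfloor Au_i\rfloor+1$ alternately. Give the other delegates the weight $\lfloor Au_i\rfloor$. There are $O(A)$ groups, so at least $m/5$ disjoint pairs of light delegates have weights that differ by exactly one.

The function $\vartheta\mapsto\sum_i(w_i/A)\big(\tanh(\vartheta w_i/A)-(2q-1)\big)$ is $O(m/A)$ at $\vartheta=1$. Its derivative is $\asymp m$ on $[1/2,2]$. It therefore has a zero $\vartheta=1+O(1/A)$. In this proof, let $\theta=\vartheta/A$ and let $Q$ be the product measure with means
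\[
\xi_j=\tanh(\theta w_j)=\zeta\kappa_j+O(1/A).
\]
The expected weight of a coalition under $Q$ is $q\bar w$.

Fix $i$, and let $W$ be the weight of the members other than $i$. Its characteristic function $\psi$ under $Q$ satisfies
\[
|\psi(\omega)|^2=\prod_{j\ne i}\big(1-(1-\xi_j^2)\sin^2(\omega w_j/2)\big).
\]
Let $\omega_0=\pi/(A\bar u+1)$. For $|\omega|\le\omega_0$, the light delegates give $|\psi(\omega)|\le\exp(-c_1mA^2\omega^2)$. For $\omega_0\le|\omega|\le\pi$, apply
\[
|\sin(\omega k/2)|+|\sin(\omega(k+1)/2)|\ge|\sin(\omega/2)|
\]
to the pairs. This gives $|\psi(\omega)|\le\exp(-c_1m/A^2)$. Here $c_1>0$ does not depend on $c_0$, so we can make the last bound at most $m^{-5}$.

Because $u^3/\cosh^2u$ and $u^2/\cosh^2u$ are bounded, $W$ has variance $\asymp mA^2$, and the third absolute central moments of its summands total $O(mA^3)$. By Lyapunov's theorem, the characteristic function of the standardized $W$ converges to the Gaussian one. Fourier inversion and the bounds on $\psi$ therefore give, uniformly in $i$,
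\begin{align*}
Q(W=k)&\asymp1/(A\sqrt m)&&\text{for integers }k=\E_QW+O(A),\\
|Q(W=k+1)-Q(W=k)|&=O\big(1/(A^2m)\big)&&\text{for all integers }k .
\end{align*}

Let $k_0=\lfloor q\bar w\rfloor+1$ and $k_1=k_0-w_i$. Then $k_1-\E_QW=O(1)-w_i(1-\xi_i)/2=O(A)$. Thus
\[
Q(W=k_1+j)=Q(W=k_1)\big(1+O(j/(A\sqrt m))\big)\qquad\text{for all }j\ge0.
\]
The number of coalitions without $i$ that have weight $k$ is proportional to $e^{-2\theta k}Q(W=k)$. Let $N_0$ and $N_1$ count those of weight at least $k_0$ and $k_1$, respectively. Since $\theta\asymp1/A$, summation gives
\[
\frac{N_0}{N_1}=e^{-2\theta w_i}\Big(1+O\Big(\frac{1+\theta w_i}{\sqrt m}\Big)\Big)=e^{-2\theta w_i}+O(m^{-1/2}).
\]
Hence
\[
\gamma_i=\frac{N_1-N_0}{N_1+N_0}=\xi_i+O(m^{-1/2})=\zeta\kappa_i\big(1+O(1/A)\big).
\]
In particular $\Gamma\asymp m$, and \eqref{eq:each} completes the proof.
\end{proof}

For correlated voters in large constituencies, $\kappa_i$ is asymptotically proportional to $n_i$. These fair weights are then, up to rounding, \emph{convex} in population.

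\paragraph{The cost of the linear Shapley rule.}
Let $t>0$ and $q=0.85$ in the setting of Corollary~\ref{cor:rules}. Take $k$ large constituencies and $10k$ that are (up to rounding) a tenth as large, with weights $10$ and $1$. By Neyman (1982), the Shapley value becomes proportional to population as $k\to\infty$. In Lemma~\ref{lem:dom}, the condition $Q(Z>0)=1/2$ and Chebyshev's inequality force $\tanh10\theta+\tanh\theta\to1.4$. The limits of the two terms are about $0.9996$ and $0.4004$. By \eqref{eq:t0}, $\|\gamma-\xi\|_2\le6\sqrt{\ln m}$, so the $\gamma_i$ of the two classes have these limits too. Theorem~\ref{thm:main} now shows that a citizen of a small constituency has about $4.0$ times the long-run influence of a citizen of a large one.

\paragraph{Small weights do not suffice.}
The condition $\Delta^2m\ln m\to0$ cannot be improved by more than its logarithm. To see this, we use games of a kind studied by Kurz (2018). Take $k$ delegates of weight $M$ and $M$ delegates of weight $1$, with $k$ a multiple of $4$ and $M$ odd. A coalition wins if its weight exceeds $3kM/4+M/2$. As $k\to\infty$, we have $q\to3/4$ and $\Delta=1/(k+1)\to0$. Let all ideal points be uniform on $[-1/2,1/2]$, and put $\varpi=\binom{k}{3k/4}2^{-k}$.

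A coalition wins if it has more than $3k/4$ large delegates, or exactly $3k/4$ and a majority of the small ones. For $|x|\le1/k$, both $a(x)$ and $b(x)$ are therefore $\asymp\varpi$, and the $V_i(\mathbf F(x))$ of the large delegates sum to $\asymp k\varpi$. By \eqref{eq:rho}, their total long-run influence is bounded away from zero. But the $V_i(\mathbf F(0))$ of the small delegates sum to $\asymp\sqrt M\varpi$. So the Banzhaf share of the large delegates vanishes as soon as $M/k^2\to\infty$. This allows $\Delta^2m$ to diverge arbitrarily slowly.

\paragraph{Small assemblies.}
Our constants are not designed for small $m$, where one can evaluate \eqref{eq:rho} directly. For the Security Council with identical distributions, numerical integration gives an elected member a long-run influence of about 1.8\%. This is close to the Banzhaf index of 1.65\%, and more than nine times the Shapley value.

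\paragraph{Persistent opinions and agenda setting.}
Two features of the model may seem special. Opinions are redrawn completely in each session, and nobody can push a reform past the pivotal delegate's ideal point. Neither is needed for the Banzhaf index to govern the response of policy to lasting changes of opinion.

Call a procedure \emph{admissible} if $x_\tau$ always lies in the core and is at least as close as $x_{\tau-1}$ to the point $\median\{L_\tau,x_{\tau-1},R_\tau\}$. The choice may be random and may depend on the history. This includes \eqref{eq:dyn}. It also includes take-it-or-leave-it proposals by the weighted median delegate when preferences are symmetric, as in Krehbiel (1998).

The \emph{maximal correlation} of two random variables is the supremum of the correlations between square-integrable functions of them. For two vectors whose pairs of corresponding coordinates are independent, it equals the largest maximal correlation of a single pair (Witsenhausen 1975).

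\begin{proposition}\label{prop:robust}
Let the sequences $(\lambda_i^\tau)_{\tau\ge1}$ be stationary and independent across $i$, with $K$-regular marginals and $\E|\lambda_i^\tau|\le K$. Let their maximal correlations at lag $k$ be at most $r_k$, where $\sum_{k\ge1}r_k\le K$. Suppose $\Gamma\ge m/K$. Shift every ideal point of delegate $i$ by a constant $s_i$ with $|s_i|\le m^{-1/2}$. Then, for every admissible procedure, every initial policy and all sufficiently large $\tau$,
\[
\Pr\Big(\Big|x_\tau-\sum_i\hat\beta_is_i\Big|>\frac{C\ln m}{m}\Big)\le\frac Cm ,
\]
where $C$ depends only on $K$.
\end{proposition}

At a fixed supermajority, $\Gamma$ has order $m$ if $\Delta=O(1/m)$, and also for all the fair weights of Theorem~\ref{thm:iff}. A group of constituencies that shifts by $m^{-1/2}$ then moves the policy by this amount times its share of $\hat\beta$, up to an error of smaller order than the shift.

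\begin{proof}
We may assume that $m$ is large. Put $\hat x=\sum_i\hat\beta_is_i$ and $r=3\ln m/\Lambda\asymp\ln m/m$. Let $L,R,a,b$ refer to the shifted ideal points. For $|x|\le2m^{-1/2}$, formula \eqref{eq:ab} holds with $z_j=2d_j(x-s_j)+O(1/m)$. So $\|z\|_2=O(1)$ and $z\cdot\gamma=2\Lambda(x-\hat x)+O(1)$. By \eqref{eq:t0},
\[
a(\hat x+jr)=\alpha m^{6j+o(1)},\qquad b(\hat x-jr)=\alpha m^{6j+o(1)}\qquad\text{for }j=1,3 .
\]
In particular $m^{-13}/\alpha\ge1$. Divide the sessions leading up to $\tau$ into blocks of length $\lceil m^{-13}/\alpha\rceil$, and consider the last $m^3$ blocks. The following three statements hold with probability $1-O(1/m)$.

First, the policy just before these blocks is within $m^2+2$ of $\hat x$. This follows from Markov's inequality, because that policy lies between two ideal points.

Second, $L\le\hat x-r$ and $R>\hat x+r$ in all sessions of these blocks. By a union bound, this fails with probability at most $m^{-4+o(1)}$.

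Third, each block has a session with $R\le\hat x+3r$ and a session with $L>\hat x-3r$. The number of sessions of either kind in a block has mean $m^{5+o(1)}$. By Witsenhausen's theorem, its variance is at most $1+2K$ times its mean. Chebyshev's inequality and a union bound give a failure probability of at most $m^{-2+o(1)}$.

Assume all three statements, and let $D$ be the distance of the policy from $\hat x$. A status quo $x\ge\hat x$ either stays, or exceeds $R$ and moves into $[2R-x,R]$. Since $R>\hat x+r$, the distance $D$ does not increase, and it falls by at least $2r$ if the policy crosses $\hat x$. The case $x\le\hat x$ is symmetric. A block without a crossing ends with $D\le3r$, by the third statement. Since $2rm^3>m^2+2$, some block has no crossing. Hence $|x_\tau-\hat x|\le3r$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The debate on fair representation has mixed two questions: whether power should be linear in population or in its square root, and which index should measure it. In the model studied here they separate. Local correlation decides the first, as Kurz, Maaser and Napel found. The quota and the status quo decide the second. With correlated voters, the Shapley value is appropriate for simple majority without ties and for a first decision on a new issue. The Banzhaf index is appropriate for the standing policies of a large assembly that needs a supermajority to revise them.

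Three limitations should be kept in mind. First, our results concern the long run. The recursion in the proof of Proposition~\ref{prop:formula} shows that the policy's distribution function is within $(1-\alpha)^\tau$ of $\Psi$ after $\tau$ sessions. For the Security Council, $1/\alpha$ is about $39$. At a fixed supermajority with comparable weights, however, $1/\alpha$ grows exponentially in $m$. A designer who expects issues to be short-lived may thus still prefer the Shapley value.

Second, we have kept the assumption that constituencies are independent. Large common swings of opinion could dislodge a central status quo, and our theorems do not cover them. Third, our delegates are myopic. We leave open whether the Banzhaf index retains its role when they take into account that today's decision is tomorrow's status quo.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
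\item Banzhaf, J.~F. (1965). Weighted voting doesn't work: A mathematical analysis. \emph{Rutgers Law Review} 19, 317--343.
\item Baron, D.~P. (1996). A dynamic theory of collective goods programs. \emph{American Political Science Review} 90, 316--330.
\item Coleman, J.~S. (1971). Control of collectivities and the power of a collectivity to act. In B.~Lieberman (Ed.), \emph{Social Choice}. Gordon and Breach.
\item Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Annals of Probability} 12, 768--793.
\item Dziuda, W. and A.~Loeper (2016). Dynamic collective choice with endogenous status quo. \emph{Journal of Political Economy} 124, 1148--1186.
\item Efron, B. and C.~Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.
\item Felsenthal, D.~S. and M.~Machover (2001). Myths and meanings of voting power: Comments on a symposium. \emph{Journal of Theoretical Politics} 13, 81--97.
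\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item Krehbiel, K. (1998). \emph{Pivotal Politics}. University of Chicago Press.
\item Kurz, S. (2018). A note on limit results for the Penrose-Banzhaf index. arXiv:1808.03197.
\item Kurz, S., N.~Maaser and S.~Napel (2017). On the democratic weights of nations. \emph{Journal of Political Economy} 125, 1599--1634. Earlier version: arXiv:1211.5908.
\item Kurz, S., N.~Maaser and S.~Napel (2018). Fair representation and a linear Shapley rule. \emph{Games and Economic Behavior} 108, 152--161. arXiv:1610.05436.
\item Lindner, I. and M.~Machover (2004). L.~S. Penrose's limit theorem: Proof of some special cases. \emph{Mathematical Social Sciences} 47, 37--49.
\item Lindner, I. and G.~Owen (2007). Cases where the Penrose limit theorem does not hold. \emph{Mathematical Social Sciences} 53, 232--238.
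\item Maaser, N. and S.~Napel (2007). Equal representation in two-tier voting systems. \emph{Social Choice and Welfare} 28, 401--420.
\item Moulin, H. (1980). On strategy-proofness and single peakedness. \emph{Public Choice} 35, 437--455.
\item Napel, S. and M.~Widgr\'en (2004). Power measurement as sensitivity analysis: A unified approach. \emph{Journal of Theoretical Politics} 16, 517--538.
\item Neyman, A. (1982). Renewal theory for sampling without replacement. \emph{Annals of Probability} 10, 464--481.
\item Nozick, R. (1968). Weighted voting and `one-man, one-vote'. In J.~R. Pennock and J.~W. Chapman (Eds.), \emph{Representation: Nomos X}. Atherton Press.
\item Owen, G. (1972). Multilinear extensions of games. \emph{Management Science} 18, P64--P79.
\item Owen, G. (1975). Multilinear extensions and the Banzhaf value. \emph{Naval Research Logistics Quarterly} 22, 741--750.
\item Penrose, L.~S. (1946). The elementary statistics of majority voting. \emph{Journal of the Royal Statistical Society} 109, 53--57.
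\item Shapley, L.~S. and M.~Shubik (1954). A method for evaluating the distribution of power in a committee system. \emph{American Political Science Review} 48, 787--792.
\item Steunenberg, B., D.~Schmidtchen and C.~Koboldt (1999). Strategic power in the European Union. \emph{Journal of Theoretical Politics} 11, 339--366.
\item Straffin, P.~D. (1977). Homogeneity, independence, and power indices. \emph{Public Choice} 30, 107--118.
\item Witsenhausen, H.~S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM Journal on Applied Mathematics} 28, 100--113.
\end{list}

\end{document}
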